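\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools}
\usepackage{thm-restate}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Tr}{\mathcal{T}}
\newcommand{\Gr}{\mathcal{G}}

\title{Optimal contact tracing while the infection spreads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A contact tracer with limited capacity must decide whom to trace next, and everyone kept waiting may go on transmitting. Meister and Kleinberg found optimal orders for an outbreak that has stopped spreading, and asked how to treat one that has not. We give optimal policies for this dynamic problem. When contacts differ only in their day of exposure and the probability of infection does not rise over time, tracing the oldest exposure first exactly minimizes the expected number of infections on every day. When that probability is constant, tracing the newest first, which is optimal in the stopped outbreak, is the worst order a single tracer can use. For populations with many risk types and separable mixing, we prove an index theorem: one explicit priority ordering is asymptotically optimal for every horizon and every schedule of capacities at once. In a stationary population it takes high-risk contacts newest first and then low-risk contacts oldest first, and it attains a sharp threshold on the capacity needed to contain a large outbreak.
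\end{abstract}

\section{Introduction} \label{sec:intro}

The purpose of tracing a contact is usually to isolate them before they infect someone else. When an agency has more contacts than it can reach in a day, some must wait, and waiting is costly twice over. An infected contact who has not been reached causes new infections. They also expose new people, each of whom will need a tracer's time. Moreover, these people cannot be found until the person who exposed them has been interviewed. In what order should a tracer work through such a backlog?

There is a reasonable case for several answers. A recent exposure has most of their infectious period ahead of them. An old exposure may be the only route to a large and growing cluster. A person who meets many others seems urgent regardless of when they were exposed. One might also expect the answer to depend on whether the agency cares about next week or next month, and on how many tracers it will have by then.

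Meister and Kleinberg~\cite{mk21} posed the ordering of contacts as an algorithmic problem, and solved it for an outbreak that is \textit{frozen}, meaning that transmission stops before tracing starts. There the tracer collects a discounted benefit for each case treated, and the problem is an instance of Weiss's branching bandit~\cite{weiss}. In their basic model, the optimal policy takes the most recent exposure first. Their first open question is how to analyze optimal policies when the infection continues to spread, and they point out that even the choice of objective is delicate. In a second paper~\cite{mk22} they introduce such a dynamic model. They prove that two policies can have different probabilities of containment, compare several heuristics by simulation, and leave optimal policies open. The obstacle is that bandit theory requires a contact to stay unchanged while it waits, and here a waiting contact grows a tree.

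In this paper we find optimal policies in the dynamic setting. For the dynamic versions of the basic and univariate models of~\cite{mk21}, our solution is exact and holds for outbreaks of any size. For populations with many types, we show that although the priority index of a waiting contact changes from day to day, all indices are moved by the same increasing map. No contact ever overtakes another, and the resulting fixed ordering is asymptotically optimal on all days simultaneously. To use it, the tracer needs to know neither the horizon, nor their future capacity, nor future rates of transmission.

\paragraph{Paper Organization.}
Section~\ref{sec:related} reviews related work. Section~\ref{sec:example} works through two small examples, Section~\ref{sec:model} defines the model, and Section~\ref{sec:results} states our results. Sections~\ref{sec:basic} to~\ref{sec:stationary} each treat one of four models of infection. Section~\ref{sec:discussion} describes the limits of the results and some open questions.

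\subsection{Further Related Work} \label{sec:related}
The papers~\cite{mk21,mk22} are the closest to ours, and we take our model from them. Choo et al.~\cite{choo} apply branching bandits to disease testing on a forest whose infection statuses are correlated but fixed. Pan et al.~\cite{pan} allocate a budget across rounds of referrals. Neither has an infection that spreads during the search. Prioritization during an ongoing epidemic has been studied by evaluating given rules, for instance by Armbruster and Brandeau~\cite{armbruster} and Wu et al.~\cite{wu}. Branching process analyses such as~\cite{barlow,muller} compute the effect of a given tracing mechanism and do not optimize an order. We know of no earlier proof that a policy is optimal, exactly or asymptotically, in the dynamic model.

Our problem is a branching relative of Whittle's restless bandit~\cite{whittle}, for which Whittle's index need not be even asymptotically optimal~\cite{weberweiss}. For finite-horizon restless bandits with $n$ arms, Hu and Frazier~\cite{hu}, Brown and Smith~\cite{brown}, and Zhang and Frazier~\cite{zhang} obtain optimality gaps of $o(n)$, $O(\sqrt n)$, and, in non-degenerate cases, $O(1)$. Their policies come from solving a relaxation for a specified horizon, objective, initial state and sequence of budgets. Our error rates are of the same kind. The new point is that a single explicit ordering serves for all of these specifications.

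We use several established tools. Defining an index as a break-even price is standard in bandit theory~\cite{weber} and in search~\cite{weitzman}, including search on trees~\cite{boodaghians}. Bounding all policies by inequalities that a priority rule makes tight is the method of conservation laws~\cite{bertsimas}. Propagating supermodularity through a dynamic program is common in the control of queues~\cite{koole}. Our exact results also resemble Kingman's theorem that serving in order of arrival minimizes the variance of waiting times~\cite{kingman}, although in that setting the order of service has no effect on arrivals.

\section{Example} \label{sec:example}

Suppose each infected person meets one new contact per day until they are traced, and each contact is infected with probability $1/2$. The tracer queries one person each morning. On day $0$ the tracer knows of two contacts: $x$, exposed on day $-2$, and $y$, exposed on day $-1$. If $x$ is infected, they have already exposed one more person, whereas $y$ has not yet met anyone.

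If the tracer queries $y$ and then $x$, the investigation is over after two days exactly when $x$ is uninfected, which has probability $1/2$. In the opposite order both must be uninfected, which has probability $1/4$. This seems to favor the newer exposure.

Now count infections. Every query removes half an infected person in expectation, so under either order the expected number of untraced infected people at the start of days $0$, $1$ and $2$ is $5/4$, $9/8$ and $15/16$. On day $2$, the tracer who began with $y$ has someone to query with probability $1/2$, and the tracer who began with $x$ has someone with probability $3/4$. The expected numbers of new infections on day $2$ are therefore $11/32$ and $9/32$. The order that is more likely to finish early causes more infections. We will show that the two goals are opposed in this way from every starting position.

For a second example, suppose one contact in four is high-risk. On the day after exposure, a high-risk contact exposes four people on average and a low-risk contact exposes one. Both rates halve with each further day. Querying a fresh low-risk contact prevents one exposure today. A low-risk contact who has waited a day accounts for only half an exposure, but has on average $1/4$ of a high-risk child. Querying this contact and any such children prevents $3/2$ exposures with $5/4$ queries, a rate of $6/5$. The best such rates are as follows.
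\begin{center}
\begin{tabular}{l|cccc}
days waited & $0$ & $1$ & $2$ & limit \\ \hline
high-risk & $4$ & $3$ & $18/7$ & $2$ \\
low-risk & $1$ & $6/5$ & $18/13$ & $2$
\end{tabular}
\end{center}
Waiting makes a high-risk contact less urgent and a low-risk contact more urgent. These rates look only at today. Nevertheless, we will show that in a large outbreak it is asymptotically optimal, for every future day, to rank contacts by them.

\section{Model} \label{sec:model}

Exposed individuals are the nodes of a forest whose roots are the \textit{index cases}. Each node has a hidden infection status. The \textit{frontier} consists of the nodes that the tracer knows of and has not yet queried. It initially contains the index cases, who were exposed before day $0$ and have been spreading the infection freely since. Each day $t \ge 0$ has two parts.

\paragraph{Tracing.} The tracer makes up to $m_t$ queries, one after another, where the capacities $m_0, m_1, \dots$ are fixed. A query removes a node from the frontier and reveals its status. If the node is infected, it is isolated and its children join the frontier at once. The tracer sees the exposure day of each frontier node, and its type in the models that have types.

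\paragraph{Spreading.} Every infected node that has not been queried, whether known to the tracer or not, then meets new contacts. These become its children, and we say that they are exposed on day $t$. Thus a node exposed on day $s$ and queried on day $t$ reveals children exposed on days $s+1, \dots, t-1$. As in~\cite{mk21}, we call $t-1-s$ its \textit{recency}.

The \textit{uninhibited tree} of a node is the tree it would generate if nobody in that tree were ever queried. No descendant of a frontier node has been queried. So, given everything the tracer has seen, the frontier nodes carry independent uninhibited trees grown up to the present day.

\paragraph{Defining the objective.} Let $X_T$ be the number of infected nodes exposed on day $T$, and let $N_T$ be the number exposed on or before day $T$. Let $\tau \le \infty$ be the first day that begins with an empty frontier. The outbreak is \textit{contained} if $\tau < \infty$. We consider both keeping infections low and achieving containment. A policy that minimizes $\E[X_T]$ for every $T$ also minimizes every non-negative weighted sum of these quantities, so our results do not require a choice of discount.

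Policies may be adaptive and randomized, and may \textit{idle}, that is, leave capacity unused while the frontier is non-empty. The policies \textit{oldest-first} and \textit{newest-first} never idle, and query a frontier node with the earliest or latest exposure day, respectively. In~\cite{mk22} they are called ascending-time and descending-time.

\section{Overview of results} \label{sec:results}

We make three contributions.

\paragraph{1) Exact optimal policies.} When nodes differ only in their exposure day, we identify the policy that minimizes infections. In the basic model we also identify the policy that maximizes the discounted probability of containment.

\paragraph{2) An index theorem for a spreading infection.} With many types and separable mixing, one priority ordering is asymptotically optimal at all horizons.

\paragraph{3) The capacity needed for containment.} In a stationary population we describe this ordering explicitly, and show that it contains a large outbreak with asymptotically the least possible capacity.

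\subsection{Basic Model}
In the basic model each node is infected with probability $p$, and an infected node meets $Z \sim D$ contacts per day, all independently. Let $r = p\,\E[Z]$, and assume $0<r<\infty$. With Bernoulli $D$ and one query per day, this is the homogeneous model of~\cite{mk22}.

\begin{restatable}{thm}{basicmain} \label{thm:basic}
Consider the basic model with one query per day, and policies that never idle. Newest-first maximizes $\E[X_T]$ for every $T \ge 0$, and maximizes $\E[z^\tau]$ for every $0 < z \le 1/(1+r)$. Oldest-first minimizes all of these quantities.
\end{restatable}

The quantity $\E[z^\tau]$ is the probability of containment, discounted by the time it takes. So the best order for early containment is the worst for expected infections, and conversely.

\subsection{Univariate Model}
In the univariate model a node exposed on day $s$ is infected with probability $p_s$, where $p_s$ is non-increasing in $s$. On day $t$ an infected node meets $Z \sim D_t$ contacts, where the $D_t$ are arbitrary distributions with finite means. Again all draws are independent. This includes the basic model and the exponentially decaying $p_s$ of~\cite{mk21}.

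\begin{restatable}{thm}{univmain} \label{thm:univ}
In the univariate model, for any index cases and capacities, oldest-first minimizes $\E[c(X_T)]$ and $\E[c(N_T)]$ for every $T \ge 0$ and every non-decreasing convex function $c$.
\end{restatable}

In the frozen univariate model, the optimal order depends on the parameters. Here one order is optimal for all parameters, and remains so for an agency that is averse to large outbreaks.

\subsection{General Model}
In the general model nodes have types, the forest present on day $0$ is an arbitrary multitype branching forest of bounded depth, and new index cases may arrive daily. The main assumption is \textit{separable mixing}: from day $0$ on, a node of type $x$ meets on average $w(x)\nu(y)$ contacts of each later type $y$. Thus a node's type affects how many people it exposes, but not what kind of people they are. Section~\ref{sec:general} gives the full definition. It also defines an index $I_t(x)$, which generalizes the rates in our second example. The \textit{index policy} never idles and always queries a frontier node of highest index.

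\begin{restatable}{thm}{generalmain} \label{thm:general}
In the general model, the index policy has the following properties.
\begin{enumerate}
\item[(a)] It is a fixed priority ordering on types. The order of two types depends only on transmission parameters for days that have already passed when both can first be queried.
\item[(b)] For every $T$, its value of $\E[X_T]$ exceeds that of any other policy by at most $C\sqrt n$. Here $n$ is the number of index cases that arrive by day $T$, and $C$ depends on $T$ and the model, but not on the index cases or capacities.
\item[(c)] Suppose that the numbers of old children and of daily contacts are bounded, that the index cases are $n$ copies of a fixed collection, and that $m_t = \lfloor \kappa_t n\rfloor$. For almost every $(\kappa_0,\dots,\kappa_T)$, the gap in (b) stays bounded as $n \to \infty$.
\end{enumerate}
\end{restatable}

The competing policy in (b) may be designed for the one day $T$, with full knowledge of future capacities and parameters. Section~\ref{sec:necessary} shows that neither the error term nor separability can simply be dropped.

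\subsection{Stationary Model}
The stationary model is the special case with finitely many risk classes, in which class $j$ makes up a share $\mu_j$ of all contacts. A node of class $i$ and recency $h$ exposes on average $a_i\gamma^h$ people that day. Here $a_i>0$ accounts for both the probability that the node is infected and its contact rate, and $\gamma \in (0,1]$ accounts for recovery or waning infectiousness. Define
\begin{equation} \label{eq:astar}
e(J) = \sum_j \mu_j (a_j - J)^+, \qquad a^* = \min\{J \ge 0 : e(J) \le 1-\gamma\},
\end{equation}
and let $\varphi$ be the inverse of the increasing function $J \mapsto J/(\gamma + e(J))$ on $[0,\infty)$.

\begin{restatable}{thm}{structuremain} \label{thm:structure}
In the stationary model, the index policy ranks a node of class $i$ and recency $h$ by the iterate $\varphi^{h}(a_i)$. All nodes with $a_i > a^*$ precede all nodes with $a_i < a^*$. Within a class with $a_i > a^*$ the order is newest-first, and within a class with $a_i < a^*$ it is oldest-first.
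\end{restatable}

Without tracing, the outbreak grows by a factor $\Gamma = \gamma + e(0)$ per day.

\begin{restatable}{thm}{thresholdmain} \label{thm:threshold}
Consider the stationary model with $\Gamma>1$. Suppose the index cases are $n$ copies of a fixed non-empty collection, all present on day $0$, and the tracer has $\lfloor \kappa n\rfloor$ queries per day. There is a constant $\kappa^* \in (0,\infty)$ such that
\begin{enumerate}
\item[(a)] if $\kappa > \kappa^*$, the index policy contains the outbreak with probability $1 - O(1/n)$;
\item[(b)] if $\kappa < \kappa^*$, no policy contains the outbreak with probability more than $O(1/n)$.
\end{enumerate}
\end{restatable}

The constant $\kappa^*$ is defined by an explicit deterministic recursion. This theorem concerns the undiscounted containment objective of~\cite{mk22}, and it covers the transmission model of that paper with a common infection probability and finitely many positive contact probabilities.

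\subsection{Summary of techniques}
The exact results start from one observation. Exchanging the queries of two nodes changes which of them acquires additional children. The direction of the exchange then depends on whether extra work does more harm in a larger backlog. The difficulty is to prove such a statement about the whole future of the process. In each of the first two models, we find a class of value functions that has the required property and is preserved by the dynamics.

For the general model, we attach to the frontier a \textit{profile}. For each price per query, the profile records the optimal cost of a frozen tracing problem. A day of spreading acts on profiles by a monotone map, so a frontier that is better at every price today is still better at every price tomorrow. The index policy lowers the profile at all prices at once, by nearly as much as any policy can lower it at any one price.

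\section{Basic Model} \label{sec:basic}

Throughout this section there is one query per day, policies never idle, and $\rho = 1/(1+r)$.

\paragraph{Relating the two objectives.} Let $y_t$ be the expected number of unqueried infected nodes at the start of day $t$. A query is made on day $t$ exactly when $\tau>t$, and it finds an infected node with probability $p$. Hence $\E[X_t] = r(y_t - p\Pr[\tau>t])$ and $y_{t+1} = (1+r)(y_t - p\Pr[\tau>t])$. Solving,
\begin{equation} \label{eq:conserve}
\E[X_T] = r\rho^{-T}\,(y_0 - p\,U_T), \qquad\text{where } U_T = \sum_{t=0}^T \rho^t \Pr[\tau>t].
\end{equation}
Since $\E[X_T] \ge 0$ for all $T$, we also obtain
\begin{equation} \label{eq:budget}
p\sum_{t \ge 0}\rho^t\Pr[\tau>t] \le y_0.
\end{equation}
Our task is to show that newest-first minimizes $U_T$.

\subsection{Defining the value of newest-first}
Children are newer than their parents, so newest-first is a depth-first search. It \textit{clears} the whole tree of one frontier node before turning to the next.

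Fix $T$. In this section, all functions of time vanish after day $T$ and at $\infty$. For $t>s$, let $K_s\psi(t) = \E[\psi(t+L)]$, where $L \le \infty$ is the number of queries needed to clear a node exposed on day $s$ when starting on day $t$. If the frontier $S$ on day $t$ has exposure days $s_1 \ge \dots \ge s_k$, then under newest-first $\E[\psi(\tau)]$ equals
\[
V_S(t) = K_{s_1}K_{s_2}\cdots K_{s_k}\psi(t).
\]
A \textit{batch} is a set of $Z \sim D$ nodes exposed on the same day. Clearing a batch from day $s$ corresponds to the operator $\bar K_s = \sum_{j \ge 0} \Pr[Z=j]\,K_s^j$.

\begin{lemma} \label{lem:delay}
For a fixed uninhibited tree, the number of queries needed to clear its root does not decrease when the start is delayed by a day. In particular, $K_s$ maps non-increasing functions to non-increasing functions.
\end{lemma}
\begin{proof}
Order the children of each node from newest to oldest, with ties broken in a fixed way. Both runs visit nodes in the resulting depth-first order. Let $x_0, x_1, \dots$ be the nodes queried by the run that starts on day $t$. We may assume that the run starting on day $t+1$ terminates. We show by induction that it queries $x_i$, on day $t+1+i$ or later. This is clear for $x_0$. For $i>0$, the parent of $x_i$ is queried later in the delayed run, so it still reveals $x_i$. Then $x_i$ is queried, and this happens after $x_{i-1}$ is.
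\end{proof}

\subsection{Analyzing newest-first}
Define the \textit{slope} of $\psi$ by $\partial\psi(t) = \rho^{-t}(\psi(t) - \psi(t+1))$. Say that $\psi$ is \textit{tame from $t$} if $\partial \psi$ is non-increasing on $\{t, t+1, \dots\}$. The slope is then non-negative there, since it is eventually zero.

\begin{lemma} \label{lem:slope}
If $s<t$ and $\psi$ is tame from $t$, then $K_s\psi$ is tame from $t$, and $\partial K_s\psi(u) \le \partial\psi(u)$ for all $u \ge t$.
\end{lemma}
\begin{proof}
We use downward induction on $t$. For $t>T$ all the functions vanish. For $u \ge t$, put $\chi_u = \bar K_{u-1}\cdots\bar K_{s+1}\psi$, so that $\chi_{u+1} = \bar K_u\chi_u$ and
\[
K_s\psi(u) = (1-p)\,\psi(u+1) + p\,\chi_u(u+1).
\]
By repeated use of the lemma at $u+1$, both $\chi_u$ and $\chi_{u+1}$ are tame from $u+1$, and
\begin{equation} \label{eq:chain}
\partial\chi_{u+1}(v) \le \partial\chi_u(v) \le \partial\psi(v) \qquad\text{for } v \ge u+1.
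\end{equation}
Let $L$ be the number of queries needed to clear a batch from day $u$, starting on day $u+2$. Its distribution does not depend on $u$. Since $\chi_{u+1}(u+2) = \E[\chi_u(u+2+L)]$, telescoping gives
\begin{equation} \label{eq:slope}
\partial K_s\psi(u) = \rho(1-p)\,\partial\psi(u+1) + \rho p\,\partial\chi_u(u+1) + \rho^2 p\sum_{k \ge 0}\rho^k\Pr[L>k]\,\partial\chi_u(u+2+k).
\end{equation}
At the start of day $u+2$, the trees of the batch contain $r(1+r)$ infected nodes in expectation. By~\eqref{eq:budget}, $p\sum_k\rho^k\Pr[L>k] \le r/\rho$. So the coefficients in~\eqref{eq:slope} sum to at most $\rho + \rho r = 1$. By~\eqref{eq:chain}, each slope on the right is at most $\partial\psi(u)$, and hence $\partial K_s\psi(u) \le \partial\psi(u)$.

Finally, the coefficients do not depend on $u$, and $\partial\chi_{u+1}(v+1) \le \partial\chi_u(v+1) \le \partial\chi_u(v)$ for $v \ge u+1$. So every term of~\eqref{eq:slope} is non-increasing in $u$.
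\end{proof}

\basicmain*
\begin{proof}
Let $\psi(t) = \sum_{u=t}^T\rho^u$. Its slope is $1$ up to day $T$ and $0$ afterwards, so it is tame. Also $U_T = \psi(0) - \E[\psi(\tau)]$. We show, by downward induction on $t$, that newest-first maximizes $\E[\psi(\tau)]$ from any frontier on day $t$. For $t>T$ there is nothing to prove.

Let $v$ be a newest node of the frontier, exposed on day $b$. Let $u$ be a node exposed on an earlier day, and let $R$ be the rest of the frontier. By induction, the best policy that starts with $u$ continues with newest-first. Call it $P_1$, and let it break ties in favor of $v$. Then $P_1$ queries $u$, clears the children of $u$ exposed after day $b$, and clears $v$. Let $P_2$ be the policy that clears $v$, queries $u$, clears the children of $u$ exposed after day $b$, and then follows newest-first. By induction $P_2$ is no better than newest-first, so it suffices to show that $P_2$ is at least as good as $P_1$.

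Under either policy, these opening moves are distributed as the clearing of two nodes from day $b$ in succession. Let $B_1$ and $B_2$ indicate whether the first and second of the two are infected, and let $\eta$ be the first day after the opening moves. Let $E$ be the set of children that $u$ has from days up to $b$ if it is infected. It is independent of $(B_1,B_2,\eta)$. On day $\eta$ the frontier is $R$, together with $E$ if $u$ was infected. That event is $B_1=1$ under $P_1$, and $B_2=1$ under $P_2$. Writing $\delta = V_R - \E[V_{R+E}]$, the value of $P_2$ minus the value of $P_1$ is
\begin{equation} \label{eq:swap}
\E[(B_1-B_2)\,\delta(\eta)].
\end{equation}

The function $\delta$ is non-increasing from day $t$ on. Indeed, adding one node from day $s$ to a frontier lowers its value by a function of the form $K_{s_1}\cdots K_{s_i}(\chi - K_s\chi)$. By Lemma~\ref{lem:slope}, $\chi$ is tame and $\chi - K_s\chi$ has non-negative slope. By Lemma~\ref{lem:delay} the whole expression is non-increasing. Now add the nodes of $E$ one at a time.

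The outcomes $(B_1,B_2) = (1,0)$ and $(0,1)$ are equally likely. Let $L(t)$ be the number of queries needed to clear an infected node from day $b$, starting on day $t$. In the first outcome $\eta = t + L(t) + 1$, and in the second $\eta = t+1+L(t+1)$. By Lemma~\ref{lem:delay} the second is stochastically larger, so~\eqref{eq:swap} is non-negative. This completes the induction.

Thus newest-first minimizes every $U_T$, and by~\eqref{eq:conserve} it maximizes every $\E[X_T]$. Theorem~\ref{thm:univ}, which is proved independently in the next section, shows that oldest-first minimizes every $\E[X_T]$, and hence maximizes every $U_T$. Finally, for $0<z<\rho$,
\[
1-\E[z^\tau] = (1-z)\sum_{t \ge 0} z^t\Pr[\tau>t] = (1-z)(1-z/\rho)\sum_{T \ge 0}(z/\rho)^T\,U_T,
\]
and for $z=\rho$ the left side equals $(1-\rho)\lim_T U_T$. This gives the claims about $\E[z^\tau]$.
\end{proof}

\section{Univariate Model} \label{sec:univ}

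Oldest-first lends itself to an exchange of consecutive queries, because an oldest node remains oldest after any other node is queried. The exchange is favorable if the cost of continuing with oldest-first is supermodular in the frontier. Supermodularity alone does not carry an induction, so we prove it together with two inequalities about the saving from one additional query.

\subsection{Defining the value of oldest-first}
We identify each node with its exposure day, so $u \le v$ means that $u$ is at least as old as $v$. A \textit{$t$-state} is a finite multiset of nodes exposed before day $t$, together with some number of \textit{tokens}. The tokens count the infected nodes already found, and are never queried.

Let $C_t(v)$ be the random multiset produced when $v$ is queried on day $t$ and found infected. It consists of one token and the children of $v$. For $u \le v$ we may couple these multisets so that
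\begin{equation} \label{eq:couple}
C_t(u) = C_t(v) + E, \qquad\text{where all nodes of $E$ lie in $(u,v]$.}
\end{equation}
For a function $f$ on $t$-states and a node $v \in S$, define
\[
Q_t^v f(S) = p_v\,\E[f(S - v + C_t(v))] + (1-p_v)\,f(S-v).
\]
When $v$ is an oldest node of $S$, we write this as $\sigma_t f(S)$, and write its two terms as $\sigma_t^+f(S)$ and $\sigma_t^-f(S)$. If $S$ has no nodes, we put $\sigma_t^+f(S)=0$ and $\sigma_tf(S) = \sigma_t^-f(S) = f(S)$. In a product of these operators, the leftmost describes the first query. We omit $t$ when it is fixed.

Let $\Delta_x f(S) = f(S+x) - f(S)$. A function $f$ is \textit{increasing} if $\Delta_x f \ge 0$, and \textit{supermodular} if $\Delta_x\Delta_y f \ge 0$, for all nodes or tokens $x$ and $y$, possibly equal. For non-negative functions on $t$-states, we say that
\begin{itemize}
\item $g$ is \textit{$t$-monotone} if it is increasing and $g \ge \sigma_t g$;
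\item $f$ is \textit{$t$-regular} if it is increasing and supermodular, and $f - \sigma_t f$ is non-negative and $t$-monotone.
\end{itemize}
In particular, a regular function is monotone.

Fix $T$. A non-decreasing convex function on the non-negative integers is a constant plus a non-negative combination of the functions $(x-a)^+$. So we may take $c(x) = (x-a)^+$, and then all expectations below are finite. Define a terminal cost $F$ on $(T+1)$-states by $F(S) = \E[c(N)]$, where $N$ is as follows. For the objective $X_T$, it is the number of infected nodes exposed on day $T$ in the uninhibited trees of $S$. For the objective $N_T$, it is the number exposed by day $T$ in those trees, plus the number of tokens.

In both cases the elements of $S$ make independent non-negative contributions to $N$, so $F$ is increasing and supermodular. A query on day $T+1$ comes too late to matter, so
\begin{equation} \label{eq:late}
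Q_{T+1}^v F(S) = F(S) \qquad\text{for every node $v \in S$ with $v<T$.}
\end{equation}

\subsection{Analyzing oldest-first}
Call $x$ \textit{leading} for $S$ if $x$ is a node strictly older than every node of $S$. If $x$ is not leading, then oldest-first can make the same move in $S$ and in $S+x$, so $\Delta_x$ commutes with $\sigma$ and $\sigma^+$ at $S$.

\begin{lemma} \label{lem:monotone}
If $g$ is $t$-monotone, then so are $\sigma_t g$ and $\sigma_t^+ g$.
\end{lemma}
\begin{proof}
To see that both are increasing, we need only consider adding a leading node $x$. Then $\sigma g(S+x) \ge g(S) \ge \sigma g(S)$. Also $\sigma^+g(S+x) = p_x\E[g(S + C(x))] \ge \sigma^+ g(S)$, by~\eqref{eq:couple} and because older nodes are at least as likely to be infected.

Applying $\sigma$ to $g \ge \sigma g$ gives $\sigma g \ge \sigma\sigma g$. It remains to show $\sigma^+g \ge \sigma\sigma^+g$. We have
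\[
\sigma^+g \ge \sigma^+\sigma g = \sigma^+\sigma^+g + \sigma^+\sigma^-g, \qquad \sigma\sigma^+g = \sigma^+\sigma^+g + \sigma^-\sigma^+g,
\]
so it suffices to show $\sigma^+\sigma^-g(S) \ge \sigma^-\sigma^+g(S)$. The right side is zero unless $S$ has at least two nodes. In that case write $S = R+u+v$, where $u \le v$ are the two oldest. Then
\begin{align*}
\sigma^-\sigma^+g(S) &= (1-p_u)\,p_v\,\E[g(R + C(v))], \\
\sigma^+\sigma^-g(S) &= p_u\,\E\big[(1-p_{u'})\,g(R + C(v) + E + v - u')\big],
\end{align*}
where $E$ is as in~\eqref{eq:couple} and $u'$ is the oldest node after the first query. We may take $u'$ from $E+v$, so the state in the second line contains $R + C(v)$. Since $p_u \ge p_v$ and $1-p_{u'} \ge 1-p_u$, the second line is at least the first.
\end{proof}

\begin{lemma} \label{lem:query}
If $f$ is $t$-regular, then so is $\sigma_t f$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:monotone}, $\sigma f$ is increasing and $\sigma f - \sigma\sigma f = \sigma(f - \sigma f)$ is monotone. It remains to check supermodularity. If neither $x$ nor $y$ is leading for $S$, then $\Delta_x\Delta_y\sigma f(S) = \sigma\Delta_x\Delta_y f(S) \ge 0$. Otherwise, by symmetry, suppose that $y$ is leading and that $x$ is a token or is no older than $y$. Then $y$ is queried in both $S+y$ and $S+x+y$. If $P$ is the possibly empty multiset this query produces,
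\[
\Delta_x\sigma f(S+y) = \E[\Delta_x f(S+P)] \ge \Delta_x f(S) \ge \Delta_x\sigma f(S).
\]
The first inequality is supermodularity of $f$. The second holds because $f-\sigma f$ is increasing.
\end{proof}

The next lemma accounts for a day of spreading.

\begin{lemma} \label{lem:night}
If $f$ is $(t+1)$-regular, then its restriction to $t$-states is $t$-regular. The restriction of $F$ to $T$-states is $T$-regular.
\end{lemma}
\begin{proof}
Let $Y$ consist of $Z \sim D_t$ nodes exposed on day $t$. Put $\ell(S) = \E[f(S+Y)] - f(S)$ and $g = f - \sigma_{t+1}f$. The function $\ell$ is non-negative and increasing, since $f$ is increasing and supermodular. Postponing a query from day $t$ to day $t+1$ adds $Y$ exactly when the queried node is infected. Hence on $t$-states,
\[
f - \sigma_t f = g + \sigma_t^+\ell.
\]
We show that both terms are $t$-monotone. The function $g$ is increasing, so $g \ge \sigma_{t+1}g \ge \sigma_t g$. For the second term, by Lemma~\ref{lem:monotone} it suffices to show $\ell \ge \sigma_t\ell$. This is an equality if $S$ has no nodes. If the $t$-state $S$ has a node, then adding $Y$ does not change which node is oldest, and
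\[
\ell(S) - \sigma_t\ell(S) \ge \ell(S) - \sigma_{t+1}\ell(S) = \E[g(S+Y)] - g(S) \ge 0.
\]

The same argument applies with $f=F$ and $t=T$. In that case~\eqref{eq:late} shows that $g$ vanishes on all $T$-states, and on the states $S+Y$ in the last display.
\end{proof}

\univmain*
\begin{proof}
List the available queries up to day $T$, and let their days be $t_1 \le \dots \le t_k$. Append one more query on day $t_{k+1} = T+1$. Put $f_{k+2} = f_{k+1} = F$, and $f_j = \sigma_{t_j}f_{j+1}$ for $j \le k$. Then $f_j$ is the expected cost of using oldest-first from query $j$ on. By Lemmas~\ref{lem:query} and~\ref{lem:night}, both $f_{j+1}$ and $f_j$ are $t_j$-regular for each $j \le k$. In particular $f_{j+1} \ge f_j$, so idling does not help. By backward induction, the theorem follows once we show that
\begin{equation} \label{eq:bellman}
Q_{t_j}^v f_{j+1}(S) \ge f_j(S) \qquad\text{for all nodes } v \in S.
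\end{equation}
For $j=k+1$ this holds with equality on $T$-states, by~\eqref{eq:late}.

Let $j \le k$, assume~\eqref{eq:bellman} for $j+1$, and write $t = t_j$, $t' = t_{j+1}$ and $f = f_{j+2}$. We may assume that $v$ is not oldest. Write $S = R+u+v$, where $u$ is oldest. The left side of~\eqref{eq:bellman} is the expected value of $f$ after querying $v$ on day $t$ and then $u$ on day $t'$. By the inductive hypothesis, the right side is at most the expected value of $f$ after querying $u$ on day $t$ and then $v$ on day $t'$.

Compare these two orders. Let $Y$ be the multiset of contacts that an infected node meets on days $t, \dots, t'-1$. If both nodes are infected, or neither is, the two orders lead to the same distribution on states. So the cost of starting with $v$, minus the cost of starting with $u$, is
\[
p_u(1-p_v)\,\E[\Delta_Y f(R + C_t(u))] - p_v(1-p_u)\,\E[\Delta_Y f(R + C_t(v))].
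\]
Both expectations are non-negative, because $f$ is increasing. The first is at least the second, by supermodularity and~\eqref{eq:couple}. Since $p_u \ge p_v$, the difference is non-negative.
\end{proof}

\section{General Model} \label{sec:general}

\subsection{Model}
There are disjoint finite sets of types $\X_{-1}, \X_0, \X_1, \dots$. Nodes exposed before day $0$ are called \textit{old} and have types in $\X_{-1}$. Nodes exposed on day $t \ge 0$ have types in $\X_t$. Write $\X_{<t}$ for the union of the sets before $\X_t$.

Each node has a \textit{record}, drawn independently from a distribution determined by its type. The record contains the node's infection status, and a node of type $x$ is infected with probability $p(x)$. For each day $t \ge 0$ after the node's exposure, the record lists the types of the contacts it meets that day if it has not been queried. The record of an old node also lists the types of its old children, and we assume that trees of old nodes have bounded depth. All these counts have finite variance. The entries of one record may be correlated in any way, which allows for recovery and for superspreading.

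Mixing is \textit{separable}: there are numbers $w(x)>0$ and $\nu(y) \ge 0$ such that, for $t \ge 0$, $x \in \X_{<t}$ and $y \in \X_t$, the record of a node of type $x$ contains on average $w(x)\nu(y)$ contacts of type $y$. The average includes the possibility that the node is uninfected. We call $w(x)$ the \textit{weight} of $x$.

At the start of day $t$, a fixed multiset $A_t$ of index cases, with types in $\X_{<t}$, joins the frontier. Their trees are uninhibited until then. The variable $X_t$ counts infections in the trees whose roots have arrived by day $t$.

\subsection{Defining the optimal policy}
For $x,y \in \X_{<t}$, let $M_t(x,y)$ be the expected number of children of type $y$ revealed by querying a node of type $x$ on day $t$. For a \textit{price} $\lambda \ge 0$, define
\begin{equation} \label{eq:gain}
g_t(x,\lambda) = w(x) - \lambda + \sum_{y} M_t(x,y)\,g_t(y,\lambda)^+ .
\end{equation}
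This recursion is well founded, because trees have bounded depth on any given day. To interpret it, freeze the outbreak on day $t$, charge $\lambda$ per query, and pay the tracer the weight of each node queried. Then $g_t(x,\lambda)$ is the best expected profit from querying $x$ and exploring below it.

The function $g_t(x,\cdot)$ is continuous and strictly decreasing. It is positive at $0$ and tends to $-\infty$. The \textit{index} $I_t(x)$ is its unique zero. This is the undiscounted form of Weiss's index~\cite{weiss} for the frozen forest, with weight as the reward.

Write $W_t(x) = g_t(x,0)$ for the expected total weight of the tree of $x$ at the start of day $t$. If $S_t$ is the frontier after the queries of day $t$, separability gives
\begin{equation} \label{eq:incidence}
\E[X_t] = \Big(\sum_{y \in \X_t}\nu(y)p(y)\Big)\;\E\Big[\sum_{x \in S_t} W_t(x)\Big].
\end{equation}

Now let $e_t(\lambda) = \sum_{y \in \X_t}\nu(y)(w(y)-\lambda)^+$. The map $\lambda \mapsto \lambda/(1+e_t(\lambda))$ is an increasing bijection of $[0,\infty)$. Let $\varphi_t$ be its inverse. The following identity is the key to the section.

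\begin{lemma} \label{lem:flow}
Let $x \in \X_{<t}$ and $\lambda' = \varphi_t(\lambda)$. Then $g_{t+1}(x,\lambda') = (1+e_t(\lambda'))\,g_t(x,\lambda)$. In particular,
\[
I_{t+1}(x) = \varphi_t(I_t(x)) \qquad\text{and}\qquad W_{t+1}(x) = (1+e_t(0))\,W_t(x).
\]
\end{lemma}
\begin{proof}
A node of type $y \in \X_t$ has no children at the start of day $t+1$, so $g_{t+1}(y,\lambda') = w(y)-\lambda'$. The children of $x$ from day $t$ therefore contribute $w(x)e_t(\lambda')$ to~\eqref{eq:gain}. For the earlier children, $M_{t+1}(x,y) = M_t(x,y)$ and we use induction on depth. This gives
\[
g_{t+1}(x,\lambda') = w(x) - \lambda' + w(x)e_t(\lambda') + (1+e_t(\lambda'))\sum_{y \in \X_{<t}} M_t(x,y)\,g_t(y,\lambda)^+ .
\]
Since $\lambda' = (1+e_t(\lambda'))\lambda$, the right side is $(1+e_t(\lambda'))\,g_t(x,\lambda)$.
\end{proof}

So a new node enters with index equal to its weight, and each day all existing indices are moved by one increasing map. Call a positive sequence $\theta = (\theta_0,\theta_1,\dots)$ with $\theta_{t+1} = \varphi_t(\theta_t)$ a \textit{level}. Distinct levels never meet or cross, so levels are totally ordered. Each type $x$ lies on a unique level, in the sense that $I_t(x) = \theta_t$ whenever $x \in \X_{<t}$. The index policy queries a frontier node of highest level.

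\subsection{Analyzing the optimal policy}
Fix $T$. Let $\Lambda$ be the finite set of levels of the types in $\X_{<T}$, with lowest element $\theta^\bot$ and highest element $\theta^\top$. Below, $C$ denotes constants that depend only on $T$ and the model. For $t \le T$, the \textit{profile} of a frontier $S$ is the vector
\[
H_t(S,\theta) = \sum_{x \in S}\big(W_t(x) - g_t(x,\theta_t)^+\big), \qquad \theta \in \Lambda.
\]
Each summand is positive and non-decreasing in $\theta$. At the highest level, $H_t(S,\theta^\top) = \sum_{x \in S}W_t(x)$, which by~\eqref{eq:incidence} is the quantity we want to minimize. Given a policy, let $H_t^-$ and $H_t$ be the random profiles just before and just after the queries of day $t$.

\paragraph{The effect of spreading.} By Lemma~\ref{lem:flow}, passing from day $t$ to day $t+1$ multiplies $W_t(x)$ by $1+e_t(0)$ and multiplies $g_t(x,\theta_t)^+$ by $1+e_t(\theta_{t+1})$. Hence $H_{t+1}^- = \Gr_t H_t$, where
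\begin{equation} \label{eq:grow}
\Gr_t f(\theta) = \big(1+e_t(\theta_{t+1})\big)f(\theta) + \big(e_t(0) - e_t(\theta_{t+1})\big)f(\theta^\top) + H_{t+1}(A_{t+1},\theta).
\end{equation}
Both coefficients are non-negative, so $\Gr_t$ is a monotone affine map.

\paragraph{The effect of tracing.} Suppose a node of type $x$ is queried on day $t$, and write $g = g_t(x,\theta_t)$. The query removes $W_t(x) - g^+$ from coordinate $\theta$ of the profile. By~\eqref{eq:gain}, the revealed children add $(W_t(x) - w(x)) - (g - w(x) + \theta_t)$ in expectation. The expected change is therefore $-\theta_t + (-g)^+$. Summing over the day's queries,
\begin{equation} \label{eq:drift}
H_t(\theta) = H_t^-(\theta) + \xi_t(\theta) - \sum_{x \text{ queried on day } t}\big(\theta_t - (-g_t(x,\theta_t))^+\big),
\end{equation}
where $\xi_t(\theta)$ is a sum of martingale differences. Each term of the last sum is at most $\theta_t$, with equality when the level of $x$ is at least $\theta$.

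The martingale differences have conditional variance at most $C$. The number of queries is at most the total size of the uninhibited trees of the $n$ index cases at the start of day $T$, and each of these sizes has second moment at most $C$. Let $L$ be the largest of the $n$ sizes. Then
\begin{equation} \label{eq:moments}
\E[\xi_t(\theta)] = 0, \qquad \E[\xi_t(\theta)^2] \le Cn, \qquad \E[L^2] \le Cn.
\end{equation}
Define a second map on vectors indexed by $\Lambda$:
\[
\Tr_t f(\theta) = \max\Big\{0,\ \max_{\theta' \in \Lambda,\ \theta' \le \theta}\big(f(\theta') - m_t\theta'_t\big)\Big\}.
\]

\begin{lemma} \label{lem:sandwich}
Under every policy, $H_t \ge \Tr_t(H_t^- + \xi_t)$. Under the index policy, $H_t \le \Tr_t(H_t^- + \xi_t) + CL$.
\end{lemma}
\begin{proof}
Profiles are non-negative. For $\theta' \le \theta$, equation~\eqref{eq:drift} gives $H_t(\theta) \ge H_t(\theta') \ge H_t^-(\theta') + \xi_t(\theta') - m_t\theta'_t$. This proves the first claim.

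The second claim is immediate if $m_t=0$, or if the day's queries leave the frontier empty. Otherwise exactly $m_t \ge 1$ queries are made. Let $\theta^\circ$ be the lowest level queried that day. For $\theta \le \theta^\circ$, equation~\eqref{eq:drift} gives
\[
H_t(\theta) = H_t^-(\theta) + \xi_t(\theta) - m_t\theta_t,
\]
which proves the claim for these coordinates. For $\theta>\theta^\circ$,
\[
H_t(\theta) \le \sum_{x \in S_t}W_t(x) = H_t(\theta^\circ) + \sum_{x \in S_t} g_t(x,\theta^\circ_t)^+ .
\]
The first term on the right is at most $\Tr_t(H_t^-+\xi_t)(\theta)$. Only nodes above level $\theta^\circ$ contribute to the second.

Let $v$ be the last node of level $\theta^\circ$ queried that day. When $v$ was chosen, no frontier node was above $\theta^\circ$. All later queries that day are above $\theta^\circ$, so by induction they are made to descendants of $v$. Hence every node of $S_t$ above $\theta^\circ$ is a descendant of $v$. There are at most $L$ of them, and each contributes at most $C$.
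\end{proof}

Dropping the random terms leaves a deterministic recursion:
\begin{equation} \label{eq:recursion}
h_0^- = H_0(A_0,\cdot), \qquad h_t = \Tr_t h_t^-, \qquad h_{t+1}^- = \Gr_t h_t .
\end{equation}

\begin{lemma} \label{lem:benchmark}
Let $t \le T$ and $\theta \in \Lambda$. Under every policy,
\[
\E[H_t(\theta)] \ge h_t(\theta) \qquad\text{and}\qquad \E\big[\big((h_t(\theta) - H_t(\theta))^+\big)^2\big] \le Cn.
\]
Under the index policy, $H_t(\theta) - h_t(\theta)$ and $H_t^-(\theta) - h_t^-(\theta)$ have second moments at most $Cn$.
\end{lemma}
\begin{proof}
Each coordinate of $\Tr_t$ is convex. So Lemma~\ref{lem:sandwich} and Jensen's inequality give $\E[H_t] \ge \Tr_t\,\E[H_t^-]$, and also $\E[H_{t+1}^-] = \Gr_t\,\E[H_t]$. Both maps are monotone, so $\E[H_t] \ge h_t$ by induction.

Both maps are also Lipschitz in the maximum norm, with constants that do not depend on $m_t$ or $A_{t+1}$. Let $\Xi = \max_{t,\theta}|\xi_t(\theta)|$. Lemma~\ref{lem:sandwich} and induction give $H_t \ge h_t - C\Xi$ under every policy, and $H_t \le h_t + C(\Xi + L)$ under the index policy. The same bounds hold for $H_t^-$ and $h_t^-$. Now apply~\eqref{eq:moments}.
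\end{proof}

\paragraph{Scaling.} Suppose the index cases are $n$ copies of a fixed collection and $m_t = \lfloor\kappa_t n\rfloor$. Let $\hat h_t^-$ and $\hat h_t$ solve~\eqref{eq:recursion} for one copy, with the real numbers $\kappa_t$ as capacities. The recursion is positively homogeneous and Lipschitz in its inputs, so $h_t = n\hat h_t + O(1)$ and $h_t^- = n\hat h_t^- + O(1)$.

\generalmain*
\begin{proof}
Part (a) follows from Lemma~\ref{lem:flow}, because $I_t$ is defined from the weights and the mean numbers of children before day $t$. For (b), Lemma~\ref{lem:benchmark} shows that $\E[H_T(\theta^\top)]$ is at least $h_T(\theta^\top)$ under every policy, and at most $h_T(\theta^\top) + C\sqrt n$ under the index policy. Now use~\eqref{eq:incidence}.

For (c), note that $\hat h_t^-$ depends only on $\kappa_0,\dots,\kappa_{t-1}$, and that the numbers $\theta_t$ for $\theta \in \Lambda$ are distinct and positive. So for all but finitely many values of $\kappa_t$, the numbers $0$ and $\hat h_t^-(\theta) - \kappa_t\theta_t$, for $\theta \in \Lambda$, are distinct. By Fubini's theorem this holds for all $t \le T$, for almost every $(\kappa_0,\dots,\kappa_T)$. Fix such a sequence. We show by induction that $\E[H_t] \le n\hat h_t + O(1)$ under the index policy. Since $\Gr_{t-1}$ is affine and monotone, we may assume that $\E[H_t^-] \le n\hat h_t^- + O(1)$.

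Each coordinate of $\Tr_t(H_t^- + \xi_t)$ is a maximum of random variables $Y_0,\dots,Y_k$, and the same coordinate of $\hat h_t$ is the maximum of corresponding numbers $y_0,\dots,y_k$. Number them so that $y_0$ is largest. By Lemma~\ref{lem:benchmark} and~\eqref{eq:moments}, $\E[(Y_i - ny_i)^2] = O(n)$. Using $(x-a)^+ \le x^2/a$ with $a = n(y_0-y_i)>0$, we get $\E[(Y_i-Y_0)^+] = O(1)$ for $i \ge 1$. Therefore
\[
\E[\max_i Y_i] \le \E[Y_0] + O(1) \le ny_0 + O(1).
\]
Under the hypotheses of (c), $L$ is bounded. So Lemma~\ref{lem:sandwich} completes the induction, and (c) follows as (b) did.
\end{proof}

\subsection{Limits of the theorem} \label{sec:necessary}
Some error term is needed. In the second example of Section~\ref{sec:example}, suppose the frontier holds two low-risk nodes, of recencies $0$ and $1$, and $m_0=1$. The index policy queries the older one and has no capacity left for its children. Querying the newer one gives a smaller $\E[X_0]$.

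Without separability, there may be no policy at all that is nearly optimal at two horizons. Take $n$ infected index cases of each of two types, $u$ and $v$. On day $0$, a node of type $u$ meets ten contacts, each infected independently with probability $1/20$. A node of type $v$ meets one contact, who is certainly infected. On day $1$, each of these contacts who is infected and unqueried infects two people. There are no other meetings. Let $m_0=n$ and $m_1=2n$.

The minimum of $\E[X_0]$ is $n/2$. A policy within $o(n)$ of it queries only $o(n)$ nodes of type $u$ on day $0$, in expectation. On day $1$ it finds on average at most $n/10$ of their infected contacts, so $\E[X_0+X_1] \ge 1.3n - o(n)$. On the other hand, the tracer can query the nodes of type $u$ on day $0$, and the nodes of type $v$ and their contacts on day $1$. This gives $X_0+X_1=n$.

\section{Stationary Model} \label{sec:stationary}

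In the stationary model a type is a pair $(i,s)$ of a class and an exposure day. On each day $t>s$, including days before day $0$, an unqueried node of type $(i,s)$ meets on average $a_i\gamma^{t-1-s}\mu_j$ contacts of class $j$. We assume that the second moment of a node's number of contacts on one day is bounded, uniformly over types and days. Mixing is separable, with
\[
w(i,s) = a_i\gamma^{-1-s}, \qquad \nu(j,t) = \mu_j\gamma^t .
\]
Since the forest grows by the same rule before day $0$, Lemma~\ref{lem:flow} holds with the same proof for negative $t$.

\subsection{Analyzing the optimal policy}

\structuremain*
\begin{proof}
With $e$ as in~\eqref{eq:astar}, we have $e_t(\lambda) = \gamma^{-1}e(\gamma^{t+1}\lambda)$. Put $J_t = \gamma^t I_t(i,s)$. Then $J_{s+1} = a_i$, and Lemma~\ref{lem:flow} becomes $J_t = J_{t+1}/(\gamma + e(J_{t+1}))$. Thus $J_{t+1} = \varphi(J_t)$, and $J_t = \varphi^h(a_i)$ at recency $h$. The factor $\gamma^t$ is common to all nodes on day $t$, so it does not affect the ranking.

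Either $a^*=0$ or $e(a^*) = 1-\gamma$, and in both cases $\varphi(a^*) = a^*$. Since $\varphi$ is strictly increasing, the iterates of $a_i$ stay on the same side of $a^*$ as $a_i$. If $0<J<a^*$, then $\gamma + e(J)>1$, so $\varphi(J)>J$ and older nodes rank higher. If some $a_i$ exceeds $a^*$, then $\gamma<1$, and for $J>a^*$ we have $\gamma + e(J)<1$. So $\varphi(J)<J$ there, and newer nodes rank higher.
\end{proof}

When it is positive, the cutoff $a^*$ is Weitzman's reservation value~\cite{weitzman} for a box that costs $1-\gamma$ to open and holds the prize $a_j$ with probability $\mu_j$. With a single class and $\gamma<1$, we have $a^*<a_1$, and newest-first is asymptotically optimal. So in the dynamic setting it is the waning of infectiousness that justifies tracing recent exposures first. In the basic model infectiousness does not wane, all indices are tied, and Theorem~\ref{thm:univ} shows how to break the tie.

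\subsection{The critical capacity}
For a constant capacity $\kappa$ and a horizon $T$, let $\hat h_t$ be the scaled solution of~\eqref{eq:recursion}. Its coordinates are non-increasing in $\kappa$, as are those of $\hat h_t^-$. Define
\[
\kappa^* = \inf\{\kappa>0 : \hat h_T = 0 \text{ for some } T\}.
\]
This is finite, since $\hat h_0 = 0$ for large $\kappa$.

Containment may occur at any time, so we need one estimate that is uniform in the horizon. Let $a_{\max} = \max_i a_i$, and for a frontier $S$ define
\[
\Phi(S) = \sum_{(i,s) \in S}a_i\Gamma^{-1-s}.
\]
Lemma~\ref{lem:flow} gives $W_t(i,s) = a_i\gamma^{-t}\Gamma^{t-1-s}$, so on day $t$ we have $\Phi(S) = (\gamma/\Gamma)^t\sum_{x \in S}W_t(x)$.

\begin{lemma} \label{lem:escape}
In the setting of Theorem~\ref{thm:threshold}, fix $T \ge -1$ and $\varepsilon>0$, and let $S_{-1}$ be the initial frontier. Uniformly over policies, the probability that
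\[
\Gamma^T\Phi(S_T) \ge \Big(\frac{\kappa a_{\max}}{\Gamma-1} + \varepsilon\Big)n
\]
and the outbreak is nevertheless contained is $O(1/n)$.
\end{lemma}
\begin{proof}
The value of $\Phi$ changes only at queries. Querying a node of type $(i,s)$ on day $t$ lowers it in expectation by $(\gamma/\Gamma)^t w(i,s) \le a_{\max}\Gamma^{-t}$. These conditional expected decreases, summed over all queries after day $T$, total at most $\kappa n a_{\max}\Gamma^{-T}/(\Gamma-1)$.

The children revealed by the query contribute at most $a_{\max}\sum_{u>s}\Gamma^{-1-u}Z_u$, where $Z_u$ is the node's number of contacts on day $u$. By Minkowski's inequality, the change in $\Phi$ has conditional variance $O(\Gamma^{-2s})$. Each node is queried at most once, and the uninhibited forest contains $O(n\Gamma^s)$ nodes from day $s$ in expectation. So the centered changes form a martingale whose total variance is $O(n\sum_s\Gamma^{-s}) = O(n)$, where $s$ ranges from the earliest exposure day of an index case.

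Containment requires $\Phi$ to reach $0$. On the stated event, the martingale must then fall by at least $\varepsilon\Gamma^{-T}n$ after day $T$. By Doob's inequality this has probability $O(1/n)$.
\end{proof}

\thresholdmain*
\begin{proof}
Let $\kappa>\kappa^*$. Choose $\kappa'<\kappa$ and $T$ such that $\hat h_T=0$ at capacity $\kappa'$. Then $\hat h_T^-(\theta^\bot) \le \kappa'\theta_T^\bot$ at capacity $\kappa'$, and hence also at capacity $\kappa$. Suppose the index policy leaves a non-empty frontier on day $T$. Then it made $\lfloor\kappa n\rfloor$ queries that day, all at level $\theta^\bot$ or above, and~\eqref{eq:drift} gives
\[
H_T^-(\theta^\bot) + \xi_T(\theta^\bot) \ge \lfloor\kappa n\rfloor\,\theta_T^\bot .
\]
The left side thus exceeds $n\hat h_T^-(\theta^\bot)$ by an amount of order $n$. By Lemma~\ref{lem:benchmark}, \eqref{eq:moments} and Chebyshev's inequality, this has probability $O(1/n)$. This proves (a). For small $\kappa$, Lemma~\ref{lem:escape} with $T=-1$ shows that containment has probability $O(1/n)$, so (a) implies $\kappa^*>0$.

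Now let $\kappa<\kappa'<\kappa^*$, and consider any horizon $T$. At capacity $\kappa'$ we have $\hat h_T \neq 0$. No index cases arrive after day $0$, so a zero profile stays zero, and hence $\hat h_t \neq 0$ for all $t \le T$. In fact $\hat h_t(\theta^\bot)>0$. To see this, recall that every summand in a profile is positive and that there are finitely many types in $\X_{<T}$. So $H_t(\theta^\bot)$ is at least a fixed positive multiple of the largest coordinate $H_t(\theta^\top)$. By Lemma~\ref{lem:benchmark}, $\hat h_t$ is the limit of $\E[H_t]/n$ under the index policy, and it inherits this inequality.

Put $q_t = \hat h_t(\theta^\bot)/\theta_t^\bot$. Since $\theta_{t+1} = (1+e_t(\theta_{t+1}))\theta_t$ on every level, the recursion at capacity $\kappa$ gives
\[
q_0 = (q - \kappa)^+, \qquad q_{t+1} = \big(q_t + k_t\,\hat h_t(\theta^\top) - \kappa\big)^+,
\]
where $q$ and $k_t$ are non-negative and do not depend on the capacity. We have just shown that at capacity $\kappa'$ all of $q_0,\dots,q_T$ are positive. Lowering the capacity to $\kappa$ does not decrease $\hat h_t(\theta^\top)$, so by induction it raises $q_t$ by at least $(t+1)(\kappa'-\kappa)$.

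Since $\Gamma>1$, we have $a^*>0$. By the proof of Theorem~\ref{thm:structure}, $\gamma^T\theta_T^\bot$ is of the form $\varphi^h(a_i)$, and so is at least $b = \min\{a^*, \min_i a_i\}>0$. Therefore, at capacity $\kappa$,
\[
\gamma^T\hat h_T(\theta^\top) \ge \gamma^T\theta_T^\bot\,q_T \ge b\,(T+1)(\kappa'-\kappa).
\]
Choose $T$ so that the right side is at least $\kappa a_{\max}/(\Gamma-1) + 2$. We have $\Gamma^T\Phi(S_T) = \gamma^T H_T(\theta^\top)$. By Lemma~\ref{lem:benchmark}, under every policy this is at least $(\kappa a_{\max}/(\Gamma-1) + 1)n$ with probability $1-O(1/n)$. Lemma~\ref{lem:escape} now gives (b).
\end{proof}

\section{Discussion} \label{sec:discussion}

Letting the infection spread during tracing takes the problem outside the theory of branching bandits, but it still has simple solutions. When contacts differ only in their exposure day, the optimal order is a fixed one, and the two natural objectives select opposite orders in the basic model. With many types and separable mixing, the frozen index of~\cite{mk21,weiss}, taken without discounting and with weight as the reward, is asymptotically optimal for the entire future of the outbreak. In a large stationary outbreak, the same policy is also the one to use for containment.

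Several questions remain open. Theorem~\ref{thm:basic} does not cover $z=1$, the undiscounted probability of containing a small outbreak, and the simulations in~\cite{mk22} indicate that neither oldest-first nor newest-first is always best there. Separability excludes latent periods, the bivariate model of~\cite{mk21}, and the version of~\cite{mk22} in which the probability of transmission varies with the infector. The example in Section~\ref{sec:necessary} shows that without separability the best policy can depend on the horizon, and it would be useful to know how much a fixed ordering must lose in these particular models. Finally, we have assumed that test results are immediate and that a hidden node can be reached only through its parent. Delayed results, and cases who report their own symptoms, both seem to require a richer summary of the frontier than the profile used here.

\end{document}
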